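# On the minimax estimation of a function in a density model with ρ-mixing non-identically distributed observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a function $f$ from ρ-mixing observations with densities $w_if$. For arbitrarily slow mixing, we determine the factor by which dependence reduces the effective sample size, with exact constants in its exponent. A lag $m$ contributes $\rho_m/(\pi m)$ to this exponent below a crossover that depends on the smoothness and on the weights, and twice as much above it. A linear wavelet estimator attains the resulting rate, and a lower bound shows that no estimator improves on it. For regularly decaying coefficients, it follows that Ibragimov's condition is necessary and sufficient for the independent rate. We also locate the threshold for consistency.

**Keywords:** Biased observations · Maximal correlation · Minimax lower bound · Renewal process · Wavelet basis.

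**Mathematics Subject Classification:** Primary 62G07 · Secondary 62G20, 60G10.

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a random process of which $X_1,\ldots,X_n$ are observed, and let $X_i$, for $1\le i\le n$, have density

$$g_i(x)=w_i(x)f(x),\qquad x\in[0,1].\tag{1}$$

The weights $w_i\ge0$ are known and may depend on $n$. The function $f$ is unknown and satisfies $0\le f\le C_*$. We assume that, for some $v=v_n\in[1/n,1]$ and some constant $c_*>0$,

$$\inf_{x\in[0,1]}\sum_{i=1}^n\min(w_i(x),v)\ge c_*z_n,\qquad z_n=nv.\tag{2}$$

Individual weights may vanish. Ordinary density estimation corresponds to $w_i=1$ and $z_n=n$. For independent data with a common weight, see Efromovich (2004).

Chesneau and Hosseinioun (2012) studied Equation (1) with weights bounded from below. When $w_i\ge v$ and $f$ has smoothness $s$, their linear estimator has mean integrated squared error (MISE) of order at most $z_n^{-2s/(2s+1)}$ for independent data. Under ρ-mixing, their bound divides $z_n$ by $\sum_{m\le n}\rho_m$. This leaves open how much information the dependence actually destroys.

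Better upper bounds follow from the moment inequalities of Peligrad (1987), Utev (1990) and Shao (1995); see Matsui (2026) for a recent refinement of the blocking. The underlying doubling argument gives a loss of $\exp\{(1/\log2+o(1))\sum_{m\le n}\rho_m/m\}$. In particular, nothing is lost under the condition $\sum\rho_m/m<\infty$ of Ibragimov (1975). This is the condition used for kernel estimators by Bradley (1983) and Zhao and Lin (2013). It is essentially sharp for the central limit theorem (Bradley, 1987), but we know of no corresponding lower bound for density estimation.

In this article, we obtain matching bounds. Let $(r_m)_{m\ge1}$ be a nonincreasing sequence in $[0,1]$ tending to zero, and consider all processes with $\rho_m\le r_m$. Set

$$T(t)=\frac1\pi\int_1^t r_{\lfloor u\rfloor}\frac{du}{u},\qquad m_n=nz_n^{-2s/(2s+1)},\qquad H_n=2T(n)-T(m_n).\tag{3}$$

Thus

$$H_n=\frac1\pi\sum_{m\le m_n}\frac{r_m}{m}+\frac2\pi\sum_{m_n<m\le n}\frac{r_m}{m}+O(1).$$

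Under the conditions of Section 4, we prove that the minimax MISE is of order

$$\min\left(1,\frac{e^{(1+o(1))H_n}}{z_n}\right)^{2s/(2s+1)}.$$

The lag $m_n$ is roughly the time between two visits to the support of a wavelet at the optimal resolution, in a region where the weights are of order $v$. On shorter time scales visits are rare, and the worst dependence is that of a renewal process. On longer scales it is Gaussian. The lower bound combines the two mechanisms so that their losses multiply while their mixing coefficients do not add.

Section 2 fixes the notation. Section 3 gives the upper bound, and Section 4 the lower bound and its consequences. All proofs are in Section 5.

## 2. Wavelets, Besov Balls and Mixing

We use the orthonormal wavelet basis of $\mathbb L^2([0,1])$ of Cohen et al. (1993), with regularity greater than $s>0$. It consists of functions $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $0\le k<2^j$. They are bounded by $C2^{j/2}$ and supported within distance $C2^{-j}$ of $k2^{-j}$. Put $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. The Besov ball $B^s_{p,q}(M)$ is defined by

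$$\|\alpha_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^q}\le M.$$

Throughout, $p\ge2$ and $q\ge1$. Hence $\sum_{j\ge j_0}\sum_k\beta_{j,k}^2\le C2^{-2j_0s}$ on this ball.

**Definition 2.1** For two σ-algebras, $\rho(\mathcal A,\mathcal B)$ is the supremum of the correlations between square integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. The mixing coefficients of $(X_i)$ are

$$\rho_m=\sup_k\rho\big(\sigma(X_i,\,i\le k),\,\sigma(X_i,\,i\ge k+m)\big).$$

We use two classical facts.

- **(F1)** If the σ-algebras $\mathcal A_k\vee\mathcal B_k$ are independent, then $\rho(\bigvee_k\mathcal A_k,\bigvee_k\mathcal B_k)=\sup_k\rho(\mathcal A_k,\mathcal B_k)$. This is the Csáki–Fischer theorem; see Bradley (2005, Section 5).
- **(F2)** For a Gaussian process, the supremum defining $\rho_m$ may be restricted to finite linear combinations (Kolmogorov and Rozanov, 1960).

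The minimax risk is

$$R_n=\inf_{\widehat f}\,\sup\ \mathrm E\left[\int_0^1(\widehat f(x)-f(x))^2dx\right].$$

The supremum runs over all $f\in B^s_{p,q}(M)$ with $0\le f\le C_*$, and all processes satisfying Equation (1) and $\rho_m\le r_m$ for every $m$.

Since $T$ is a concave function of $\log t$ and $r_m\to0$, we have

$$T(t^a)\ge aT(t)\quad(0\le a\le1),\qquad T(t)=o(\log t).\tag{4}$$

Note also that $n^{1/(2s+1)}\le m_n\le n$ and $T(n)\le H_n\le2T(n)$.

## 3. Linear Wavelet Estimation

The upper bound rests on a variance inequality that takes into account how rarely the summands are large. Stationarity is not required.

**Proposition 3.1** Let $\epsilon>0$ and $1\le t\le n$. Suppose that $Y_1,\ldots,Y_n$ have mixing coefficients $\rho_m\le r_m$, with $|Y_i|\le1$ and $\mathrm E|Y_i|\le1/t$. Then, for a constant $C$ depending only on $\epsilon$ and $(r_m)$,

$$\mathrm V\left[\sum_{i=1}^nY_i\right]\le Ce^{(1+\epsilon)(2T(n)-T(t))}\sum_{i=1}^n\mathrm E|Y_i|.$$

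Put $W(x)=\sum_{i=1}^n\min(w_i(x),v)$ and define

$$\widehat\alpha_{j,k}=\sum_{i=1}^n\frac{\min(w_i(X_i),v)}{w_i(X_i)}\,\frac{\phi_{j,k}(X_i)}{W(X_i)},\qquad \widehat f_{\rm lin}=\sum_k\widehat\alpha_{j_0,k}\phi_{j_0,k},\tag{5}$$

where $j_0\ge\tau$ is the least integer with $2^{j_0}\ge(z_ne^{-H_n})^{1/(2s+1)}$. If $z_n<e^{H_n}$, set $\widehat f_{\rm lin}=0$ instead.

**Theorem 3.2** Suppose that Equation (2) holds. For every $\epsilon>0$ there is a constant $C$ such that, for $n$ large enough, the maximal MISE of $\widehat f_{\rm lin}$, and hence $R_n$, is at most

$$C\min\left(1,\frac{e^{(1+\epsilon)H_n}}{z_n}\right)^{2s/(2s+1)}.$$

The mixing assumption of Chesneau and Hosseinioun (2012, Theorem 3.4) implies polynomial decay of $\rho_m$. In that case $H_n$ is bounded, and their dependence factor disappears. Like their linear estimator, ours uses $s$ and the mixing bound to choose $j_0$.

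## 4. On the Optimality of the Rate

For the lower bound, $z_n$ must reflect the information that is really available. We assume the following, with constants and an interval independent of $n$.

- **(A1)** On some interval $I\subseteq[0,1]$ of positive length, $w_i\le C_1v$ for all $i$, and the restrictions of $w_1,\ldots,w_n$ span a space of dimension at most $d_*$.
- **(A2)** There is $f_0\in B^s_{p,q}(M/2)$ with $c_*\le f_0\le C_*/2$ and $\int w_if_0=1$ for all $i$.
- **(A3)** Either $\sum r_m/m<\infty$, or $\log(1/r_m)=o(\log m)$.

The dimension is restricted because each identity $\int w_if=1$ gives an exact linear equation for $f$ without any data. Assumption (A2) says that the model has an interior point. For large $M$ and $C_*$, Equation (2), (A1) and (A2) hold when $w_i=1$. They also hold, for any $v$, when $w_i=v$ on $[0,1/2]$ and $w_i=2-v$ elsewhere.

Assumption (A3) excludes only very irregular sequences. It is enforced by replacing $r_m$ with $\max(r_m,(1+\log m)^{-2})$, which changes $T$ by a bounded amount.

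The least favourable processes are built from the following result. Write $\Theta(\mu)=\mathrm E[\operatorname{sign}(\xi+\mu)]$, where $\xi$ is standard normal.

**Proposition 4.1** Suppose that $\log(1/r_m)=o(\log m)$, and let $\epsilon,\alpha\in(0,1)$. For $n$ large enough and every $t\in[n^\alpha,n]$, there exist $P_*\in[1/(2t),1/t]$ and strictly stationary $\{-1,0,1\}$-valued processes $(\eta_i)$, indexed by $\mu\in\mathbb R$, such that:

1. $\rho_m\le r_m$ for every $m\ge1$;
2. $\mathrm P(\eta_i\ne0)=P_*$ and $\mathrm E[\eta_i]=P_*\Theta(\mu)$;
3. the Kullback–Leibler divergence between the laws of $(\eta_1,\ldots,\eta_n)$ under $\mu$ and $-\mu$ is at most
$$C\mu^2\left(1+\frac nt\,e^{-(1-\epsilon)(2T(n)-T(t))}\right),$$
where $C$ depends only on $\epsilon$, $\alpha$ and $(r_m)$.

**Theorem 4.2** Suppose that (A1)–(A3) hold. For every $\epsilon\in(0,1)$ there is $c>0$ such that, for $n$ large enough,

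$$R_n\ge c\min\left(1,\frac{e^{(1-\epsilon)H_n}}{z_n}\right)^{2s/(2s+1)}.$$

If the weights are all equal, the bound also holds when the class is restricted to strictly stationary processes.

**Corollary 4.3** Suppose that Equation (2) and (A1)–(A3) hold, and that $z_n\to\infty$.

1. We have $R_n\asymp z_n^{-2s/(2s+1)}$ if and only if $\sum r_m/m<\infty$.
2. Let $\sum r_m/m=\infty$. If $\liminf\log(z_n)/T(n)>1$, then $R_n\to0$. If $\limsup\log(z_n)/T(n)<1$, then $\liminf R_n>0$.

For example, take $w_i=1$ and $r_m\sim a(\log m)^{-b}$, with $a>0$. For $b=1$, the effective sample size is $n(\log n)^{-a/\pi+o(1)}$. For $0<b<1$, it is

$$n\exp\left\{-(1+o(1))\,\frac{a\,[2-(2s+1)^{b-1}]}{\pi(1-b)}\,(\log n)^{1-b}\right\}.$$

In the latter case the loss of information increases with the smoothness.

With small weights, the dependence can change the rate to first order. If $r_m\sim a/\log m$ and $z_n=(\log n)^c$, then uniformly consistent estimation is possible for $c>a/\pi$ and impossible for $c<a/\pi$. With independent data it is possible for every $c>0$.

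## 5. Proofs

Below, $C$ and $c$ are positive constants that may change between occurrences. They never depend on $n$, $t$, $v$ or $f$. For random variables, $\|\cdot\|$ is the $\mathbb L^2$ norm. It is enough to prove each statement for small $\epsilon$, with a fixed multiple of $\epsilon$ in the exponent.

**Proof [Proposition 3.1]** Let $\epsilon\le1/10$. We may assume $r_m>0$, since replacing $r_m$ by $\max(r_m,1/m)$ changes $T$ by a bounded amount.

We use the coefficients $d_k=4^{-k}\binom{2k}{k}$ of $(1-x)^{-1/2}$, a device going back to Landau (1913). They satisfy $d_k^2\le1/(\pi k)$ for $k\ge1$, and

$$\sum_{k=0}^gd_kd_{g-k}=1\quad(g\ge0),\qquad\sum_{k<K}d_k^2\le2+\frac{\log K}{\pi}.\tag{6}$$

*Step 1: separation of scales.* Fix a large integer $n_0$, and put $K_0=2$ and $n_{l+1}=K_ln_l$. For $l\ge1$, let

$$\varrho_l=r_{n_{l-1}},\qquad K_l=\lceil\exp(\varrho_l^{-1/2})\rceil,\qquad a_l=\left(\varrho_l+\frac1{K_l}\right)\left(2+\frac{\log K_l}{\pi}\right).$$

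Set $\sigma_l=a_1+\cdots+a_l$ and $\sigma_0=0$. The sequence $(K_l)$ is nondecreasing. If $n_0$ is large enough, then for all $l\ge1$,

$$a_l\le\epsilon^2,\qquad 1/K_l\le\epsilon a_l,\qquad a_l\le(1+\epsilon)\pi^{-1}\varrho_l\log K_l.$$

The increment $T(n_{l+1})-T(n_l)$ lies between $\pi^{-1}\varrho_{l+2}\log K_l$ and $1$. Moreover,

$$\sum_l(\varrho_l-\varrho_{l+2})\log K_l\le4\sum_l\left(\sqrt{\varrho_l}-\sqrt{\varrho_{l+2}}\right)\le8.$$

Let $L\ge1$ be least with $n_L\ge n$, and let $J\ge0$ be least with $n_{J+3}>t$. Then $J<L$, and the preceding bounds give

$$\sigma_J\le(1+\epsilon)T(t)+C,\qquad\sigma_L-\sigma_J\le(1+\epsilon)(T(n)-T(t))+C.\tag{7}$$

Call an integer interval $[kn_l,(k+1)n_l)$ an $l$-block. Delete the last $n_{l-1}$ positions of every $l$-block, for $1\le l\le L$. The remaining set $\mathcal C$ has period $n_L$ and density

$$d_{\mathcal C}=\prod_{l<L}(1-1/K_l)\ge\tfrac12e^{-2\epsilon\sigma_L}.$$

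The sum $\sum_iY_i$ is $d_{\mathcal C}^{-1}$ times the average, over $0\le u<n_L$, of $\sum_iY_i\mathbb 1_{\{i+u\in\mathcal C\}}$. At the cost of a factor $4e^{4\epsilon\sigma_L}$ in the variance, we may therefore suppose that the variables are indexed by one $(L+1)$-block and vanish outside $\mathcal C$. The maximal correlation across any boundary between $l$-blocks is then at most $\varrho_l$.

*Step 2: long scales.* Let $V_l$ be the sum of the variances of the $l$-block sums. Fix an $(l+1)$-block, with centred sub-block sums $Z_1,\ldots,Z_{K_l}$. Let $\kappa\le K_l$ be the least constant such that

$$\Big\|\sum_jy_jZ_j\Big\|^2\le\kappa\sum_jy_j^2\|Z_j\|^2\quad\text{for all real }(y_j).$$

Put $A_k=\sum_{j\le k}d_{k-j}y_jZ_j$ and $B_k=\sum_{j>k}d_{j-k-1}y_jZ_j$, for $1\le k<K_l$. By Equation (6),

$$2\sum_{j<j'}y_jy_{j'}\mathrm E[Z_jZ_{j'}]=2\sum_k\mathrm E[A_kB_k]\le\varrho_l\sum_k(\|A_k\|^2+\|B_k\|^2)\le2a_l\kappa\sum_jy_j^2\|Z_j\|^2.$$

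Thus $\kappa\le1+2a_l\kappa$, and $V_{l+1}\le V_l/(1-2a_l)$. Consequently,

$$V_{L+1}\le e^{2(1+\epsilon)(\sigma_L-\sigma_J)}V_{J+1}.\tag{8}$$

*Step 3: an inequality for gaps.* If $J=0$, then $V_1\le n_1\sum_i\mathrm E|Y_i|$ and we are done. Let $J\ge1$ and fix a $(J+1)$-block. Declare each of its positions $i$ to be a point with probability $|Y_i|$, using independent uniform variables. By (F1), this preserves the correlation bounds.

Let $N$ be the number of points. By Jensen's inequality, the variance of the block sum is at most $\mathrm E[N^2]$. We shall prove that

$$\mathrm E[N^2]\le C\exp\{e^{2\epsilon}(1+12\epsilon)\sigma_J\}\,\mathrm E[N].\tag{9}$$

Splitting the positions into residue classes modulo $n_1$ costs a constant factor. So we may assume that each $1$-block contains at most one point. Since $n_{J+2}\le t$, we also have

$$\mathrm P(N\ge1)\le n_{J+1}/t\le1/K_l\qquad(l\le J).$$

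Let $x_1<\cdots<x_N$ be the points. For $0<i<N$, let $h_i\in\{1,\ldots,J\}$ be the least $l$ such that $x_i$ and $x_{i+1}$ lie in the same $(l+1)$-block. Put $h_0=h_N=J$.

Let $F_i=F(x_1,\ldots,x_i)$ and $G_i=G(x_i,\ldots,x_N)$, where $F$ and $G$ are nonnegative functions of finite sets. Put $F_0=G_{N+1}=0$ and $Q_i=F_i^2+G_{i+1}^2$. We claim that

$$2\,\mathrm E\Bigg[\sum_{0<i<N,\ h_i=l}F_iG_{i+1}\Bigg]\le a_l\,\mathrm E\Bigg[\sum_{0\le i\le N,\ h_i\ge l}Q_i\Bigg],\qquad1\le l\le J.\tag{10}$$

To see this, cut an $(l+1)$-block after its $k$th sub-block. If its last point before the cut is $x_i$ and lies in sub-block $j$, put $A_k=d_{k-j}F_i$. If its first point after the cut is $x_{i'}$ and lies in sub-block $j'$, put $B_k=d_{j'-k-1}G_{i'}$. Each variable is zero if the required point does not exist.

The two variables depend on opposite sides of the cut and vanish when $N=0$. Hence

$$\mathrm E[A_kB_k]\le\varrho_l\|A_k\|\|B_k\|+\mathrm E[A_k]\mathrm E[B_k]\le\tfrac12(\varrho_l+1/K_l)(\|A_k\|^2+\|B_k\|^2).$$

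Sum over $k$ and over the $(l+1)$-blocks. By Equation (6), each gap with $h_i=l$ receives total weight one on the left. On the right, $F_i$ occurs only if $x_i$ is last in its $l$-block, and $G_i$ only if $x_i$ is first in its $l$-block. This proves Equation (10).

For $\theta>0$, assign to gap $i$ the length $\ell_i=\exp(\theta\sigma_{h_i})$. Comparison with an integral gives

$$\sum_{l\le h}a_le^{\theta\sigma_l}\le\beta e^{\theta\sigma_h},\qquad\beta=e^{\theta\epsilon^2}/\theta.$$

Multiply Equation (10) by $e^{\theta\sigma_l}$ and sum over those $l$ with $e^{\theta\sigma_l}\le u$. For every $u>0$, we obtain

$$2\,\mathrm E\Bigg[\sum_{0<i<N,\ \ell_i\le u}\ell_iF_iG_{i+1}\Bigg]\le\beta\,\mathrm E\Bigg[\sum_{i=0}^N\min(\ell_i,u)Q_i\Bigg].\tag{11}$$

*Step 4: a crude third moment.* Take $\theta=4$, so that $\beta\le1/3$, and take $u=e^{4\sigma_J}$. Put

$$\mathcal L=\sum_{0<i<N}\ell_i,\qquad F_i=\sum_{0<j<i}\ell_j,\qquad G_i=\sum_{i\le j<N}\ell_j.$$

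Comparison with $\int_0^{\mathcal L}x^2dx$ gives $\sum_{i=0}^N\ell_iQ_i\le2\mathcal L^3/3+2u\mathcal L^2$. Also,

$$\int_{F_i}^{F_i+\ell_i}x(\mathcal L-x)\,dx\le\ell_i(F_iG_{i+1}+\ell_i\mathcal L),$$

so $\sum_{0<i<N}\ell_iF_iG_{i+1}\ge\mathcal L^3/6-u\mathcal L^2$. Equation (11) now yields $\mathrm E[\mathcal L^3]\le24u\,\mathrm E[\mathcal L^2]$. By Hölder's inequality, $\mathrm E[\mathcal L^3]\le(24u)^3\mathrm P(N\ge1)$.

Since $N\le\mathcal L+1$, it follows that $\mathrm E[N^3]\le Ce^{12\sigma_J}\mathrm E[N]$. Therefore

$$\mathrm E\big[N^2\mathbb 1_{\{N>e^{12\sigma_J}\}}\big]\le C\,\mathrm E[N].\tag{12}$$

*Step 5: the sharp second moment.* Now take $\theta=1/\epsilon$, so that $\beta=\epsilon e^\epsilon$. For $u\ge1$, put $y_i=\epsilon\min(1,\ell_i/u)$. Let $\zeta_i=e^{-y_i}$ for $0<i<N$, and $\zeta_0=\zeta_N=0$. Define

$$\Phi(u)=\sum_{a,b=1}^N\ \prod_{\min(a,b)\le j<\max(a,b)}\zeta_j,\qquad F_i=\sum_{a=1}^i\prod_{a\le j<i}\zeta_j,\qquad G_i=\sum_{b=i}^N\prod_{i\le j<b}\zeta_j.$$

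We have $F_{i+1}=1+\zeta_iF_i$, and so

$$\sum_{i=1}^N(1-\zeta_i^2)F_i^2=\sum_{i=1}^N(2F_i-1)=\Phi(u).$$

The symmetric identity for $G$ gives $\sum_{i=0}^N(1-\zeta_i^2)Q_i=2\Phi(u)$. Furthermore, $2y_i\le e^\epsilon(1-\zeta_i^2)$ for $0\le i\le N$. Except at finitely many $u$, differentiation and Equation (11) give

$$u\frac{d}{du}\mathrm E[\Phi(u)]=\frac{2\epsilon}{u}\,\mathrm E\Bigg[\sum_{0<i<N,\ \ell_i\le u}\ell_i\zeta_iF_iG_{i+1}\Bigg]\le\beta\,\mathrm E\Bigg[\sum_{i=0}^Ny_iQ_i\Bigg]\le\epsilon e^{2\epsilon}\,\mathrm E[\Phi(u)].$$

At $u=1$, all interior $\zeta_i$ equal $e^{-\epsilon}$, so $\Phi(1)\le3N/\epsilon$. Thus

$$\mathrm E[\Phi(u)]\le Cu^{\epsilon e^{2\epsilon}}\mathrm E[N].$$

Choose $u=\exp\{(12+1/\epsilon)\sigma_J\}$. If $N\le e^{12\sigma_J}$, then $\sum_{0<i<N}\ell_i\le u$, and so $\Phi(u)\ge e^{-\epsilon}N^2$. Together with Equation (12), this proves Equation (9).

Summing Equation (9) over the $(J+1)$-blocks bounds $V_{J+1}$. Equations (7) and (8), with the factor from Step 1, complete the proof. ■

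**Proof [Theorem 3.2]** If $z_n<e^{H_n}$, the MISE is at most $C_*^2$. Suppose that $z_n\ge e^{H_n}$.

By Equation (1), $\widehat\alpha_{j_0,k}$ is unbiased. Write its $i$th summand as $C2^{j_0/2}z_n^{-1}Y_i$. By Equation (2), for $C$ large enough, $|Y_i|\le1$ and $\mathrm E|Y_i|\le v2^{-j_0}$.

For large $n$, Equation (4) gives $2^{j_0}/v\ge m_ne^{-H_n}\ge m_n^{1-\epsilon}$. We can therefore apply Proposition 3.1 with $t=m_n^{1-\epsilon}$. As $2T(n)-T(t)\le(1+\epsilon)H_n$, we obtain

$$\mathrm V[\widehat\alpha_{j_0,k}]\le Cz_n^{-1}e^{(1+3\epsilon)H_n}.$$

By orthonormality, the MISE is at most

$$C\left(2^{j_0}z_n^{-1}e^{(1+3\epsilon)H_n}+2^{-2j_0s}\right)\le Ce^{3\epsilon H_n}\left(e^{H_n}/z_n\right)^{2s/(2s+1)}.$$

This is the stated bound whenever the minimum in the theorem is below one, after $\epsilon$ is renamed. In the remaining case we use the usual convention that estimates are truncated to the known range $[0,C_*]$. Truncation never increases the error and bounds the MISE by $C_*^2$. ■

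The next lemma uses the conjugate function method of Helson and Szegő (1960) and Helson and Sarason (1967).

**Lemma 5.1** Let $1\ge b_1\ge b_2\ge\cdots\ge0$, with $b_k=0$ for $k>k_*$, where $k_*\ge1$. There is a stationary Gaussian process $(\xi_j)$, with standard normal marginals, whose mixing coefficients $\gamma_j$ and $N\times N$ covariance matrices $\Sigma_N$ satisfy

$$\gamma_j\le b_{\lceil j/K\rceil}+\frac1{K!},\qquad\mathbf 1^\top\Sigma_N^{-1}\mathbf 1\le C\left(N\exp\Big\{-\frac2\pi\sum_k\frac{b_k}{k}\Big\}+k_*\right),$$

for all integers $j,K,N\ge1$. The constant $C$ is absolute.

**Proof [Lemma 5.1]** Take the spectral density proportional to $e^{\operatorname{Re}h}$, where

$$h(x)=\frac2\pi\sum_k(b_k-b_{k+1})\sum_{j=1}^k\left(1-\frac jk\right)\frac{e^{\mathrm ijx}}{j},\qquad|x|\le\pi.$$

The inner sum is a Fejér mean of $-\log(1-e^{\mathrm ix})$. Its real part is therefore at least $-\log2$, and its imaginary part is bounded by $\pi/2$ in absolute value. In particular, $\operatorname{Re}h\ge-1$. Jensen's inequality gives

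$$\int e^{\operatorname{Re}h}\le\int|1-e^{\mathrm ix}|^{-2b_1/\pi}dx\le C.$$

For $|x|\le1/k_*$ and $k\le k_*$, the real part of the inner sum is at least $\sum_{j\le k}1/j-2$. On this interval, then, $\operatorname{Re}h\ge(2/\pi)\sum_kb_k/k-2$.

Let $D_N(x)=\sum_{j=1}^Ne^{\mathrm ijx}$. The Parseval identity and the Cauchy–Schwarz inequality give

$$\mathbf 1^\top\Sigma_N^{-1}\mathbf 1=\sup_{y\ne0}\frac{(\mathbf 1^\top y)^2}{y^\top\Sigma_Ny}\le C\int|D_N|^2e^{-\operatorname{Re}h}.$$

Split the integral at $|x|=1/k_*$, and use $\int|D_N|^2=2\pi N$ and $|D_N(x)|\le\pi/|x|$. This proves the second assertion.

By (F2), $\gamma_j$ is at most the supremum of

$$\left|\int e^{\mathrm ijx}P_1P_2\,e^{h}\,e^{-\mathrm i\operatorname{Im}h}\,dx\right|$$

over polynomials $P_1,P_2$ in $e^{\mathrm ix}$ with $\int|P_a|^2e^{\operatorname{Re}h}=1$. The function $P_1P_2e^h$ has $\mathbb L^1$ norm at most one and no negative frequencies. Hence $\gamma_j\le\|e^{-\mathrm i\operatorname{Im}h}-S\|_\infty$ for every trigonometric polynomial $S$ of degree less than $j$.

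Write $\operatorname{Im}h=h_1+h_2$, where $h_1$ collects the terms with $k<\lceil j/K\rceil$. Then $|h_1|\le1$ and $|h_2|\le b_{\lceil j/K\rceil}$. Taking $S=\sum_{a<K}(-\mathrm ih_1)^a/a!$ proves the first assertion. ■

**Proof [Proposition 4.1]** Put $\bar r(u)=(1-3\epsilon)r_{\lfloor u\rfloor}$ and $B=\lfloor t^{1-\epsilon}\rfloor$. Let $g_0$ be a large integer, chosen below in terms of $\epsilon$ and $(r_m)$ only.

*Step 1: construction.* Define

$$\lambda_g=\frac{\bar r(g^{1+\epsilon})}{\pi g}\mathbb 1_{\{g_0\le g\le B\}},\qquad\Pi=\prod_g(1-\lambda_g),\qquad\kappa=\Pi/t.$$

Comparison with integrals and Equation (4) give

$$e^{-2T(n)-2}\le\Pi\le Ce^{-(1-5\epsilon)T(t)}.\tag{13}$$

In particular, $\Pi=n^{-o(1)}$.

Construct a point process on $\mathbb Z$ from independent driving variables, as follows. Each time is a *restart* with probability $\kappa$, and every restart is a point. Any other time is a point with probability $\lambda_g$, where $g$ is the distance to the preceding point. A gap between consecutive points is a *break* if it ends at a restart, and a *link* otherwise.

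This is a stationary renewal process whose marked gaps are independent and identically distributed. Its law is thus invariant under reflection. The probability that a gap exceeds $a$ is

$$S(a)=(1-\kappa)^a\prod_{g\le a}(1-\lambda_g).$$

The mean gap lies between $\Pi/\kappa=t$ and $t+B$. So the probability $P_*$ of a point at a given time lies in $[1/(2t),1/t]$.

Take an independent Gaussian process from Lemma 5.1, with

$$b_k=\bar r(ktn^{2\epsilon})\mathbb 1_{\{k\le n^{1-3\epsilon}/t\}},\qquad k_*=\max(1,n^{1-3\epsilon}/t).$$

The choice $K=\lceil\log n\rceil$ gives, for large $n$,

$$\gamma_j\le\bar r(jtn^\epsilon)+1/n.\tag{14}$$

Call a maximal set of points joined by links a cluster. Number the clusters consecutively, giving number zero to that of the last nonpositive point. Put $\eta_i=\operatorname{sign}(\xi_j+\mu)$ if $i$ belongs to cluster $j$, and $\eta_i=0$ if $i$ is not a point. This process is strictly stationary and satisfies assertion 2.

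*Step 2: information.* By Equation (4) and $t\ge n^\alpha$,

$$\frac2\pi\sum_k\frac{b_k}{k}\ge2(1-3\epsilon)\big(T(n^{1-\epsilon})-T(tn^{2\epsilon})\big)\ge2(T(n)-T(t))-C_\alpha\epsilon T(n),$$

where $C_\alpha$ depends only on $\alpha$.

Let $N-1$ be the number of restarts in $[1,n]$. Revealing the marked point process and $\xi_0+\mu,\ldots,\xi_{N-1}+\mu$ can only increase the divergence. It is therefore at most $2\mu^2\mathrm E[\mathbf 1^\top\Sigma_N^{-1}\mathbf 1]$. Now $\mathrm E[N]=1+n\Pi/t$, and $k_*\le1+(n/t)e^{-2T(n)}$ for large $n$. Lemma 5.1 and Equation (13) give assertion 3.

*Step 3: correlation through links.* Fix $m\ge1$. Let $U$ consist of the points at times $\le0$ and the marks of the gaps between them. Define $V$ in the same way for times $\ge m$. Let $Z$ be the number of breaks between the last point of $U$ and the first point of $V$. We claim that, for nonnegative functions $F_2(U)$ and $G_2(V)$,

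$$\mathrm E[F_2G_2\mathbb 1_{\{Z=0\}}]\le(1-\epsilon)r_m\|F_2\|\|G_2\|.\tag{15}$$

For an integer $0\le x<m$, let $x-a$ and $x+1+b$ be the endpoints of the gap containing $x+1/2$. The marginal probabilities of $a$ and $b$ are $P_*S(a)$ and $P_*S(b)$. The probability of a link with these endpoints is at most

$$P_*S(a+b)\lambda_{a+b+1}\le P_*\sqrt{S(a)S(b)}\,\lambda_{a+b+1}.$$

Given this gap, its two sides are independent, with laws depending only on $a$ and on $b$, respectively. Hilbert's inequality states that the matrix $(1/(a+b+1))_{a,b\ge0}$ has norm $\pi$ on $\ell^2$. Therefore, for $k\ge1$,

$$\mathrm E\big[F_2G_2\mathbb 1_{\{x+1/2\text{ lies in a link of length}\,\ge k\}}\big]\le\bar r\big(\max(k,g_0)^{1+\epsilon}\big)\|F_2\|\|G_2\|.\tag{16}$$

For $m\le g_0$, Equation (15) follows on taking $x=0$ and $k=1$.

For $m>g_0$, take $k=m^{1/(1+\epsilon)}$, and let $N'$ count the points in $[1,m-1]$. If $Z=0$ and $N'+1\le\epsilon m/k$, the event in Equation (16) holds for at least $(1-\epsilon)m$ values of $x$. By averaging over $x$, this case contributes at most

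$$\frac{\bar r(m)}{1-\epsilon}\|F_2\|\|G_2\|\le(1-2\epsilon)r_m\|F_2\|\|G_2\|.$$

A gap is a link shorter than $m$ with probability at most $1-e^{-2T(m)-2}$. On $\{Z=0\}$, the $N'-1$ gaps following the first positive point are all of this kind. Hence

$$\mathrm P(Z=0,\ N'+1>\epsilon m/k\mid U)\le\exp\{-e^{-2T(m)-2}(\epsilon m/k-2)\}\le(\epsilon r_m)^2.$$

The last inequality holds for all $m>g_0$ if $g_0$ is large, because $T(m)$ and $\log(1/r_m)$ are both $o(\log m)$. The Cauchy–Schwarz inequality now gives Equation (15).

*Step 4: the full correlation.* Let $F$ and $G$ be centred functions of $(\eta_i)_{i\le0}$ and $(\eta_i)_{i\ge m}$, of norm one. Then $F$ is a function of $U$ and $(\xi_j)_{j\le0}$, while $G$ is a function of $V$ and $(\xi_{Z+j})_{j\ge0}$.

Condition on the marked point process. By stationarity of $(\xi_j)$, the conditional means have the form $F_1(U)$ and $G_1(V)$, and the conditional root mean squares have the form $F_2(U)$ and $G_2(V)$. With $\gamma_0=1$, the conditional mean of $FG$ is at most

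$$\min\big(F_2G_2,\ F_1G_1+\gamma_ZF_2G_2\big).\tag{17}$$

Let $\nu$ be the number of restarts in $[1,m]$. It is binomial with parameters $(m,\kappa)$, it is independent of $U$, and $Z\ge\nu$.

Suppose first that $m\le n^4$. Let $A$ and $A'$ be the events that there is a point in $(-B,0]$ and in $[m,m+B)$, respectively. Each has probability at most $BP_*\le\delta=t^{-\epsilon}$. Links have length at most $B$, so $\{Z=0\}\subseteq A\cap A'$. We split the sample space into three events.

(a) On $\{Z=0\}$, Equations (15) and (17) bound the contribution to $\mathrm E[FG]$ by

$$(1-\epsilon)r_m\|F_2\mathbb 1_A\|\|G_2\mathbb 1_{A'}\|.$$

(b) On $\{Z\ge1\}\cap(A\cup A')$, the contribution is at most $2\sqrt\delta$. Indeed, $\{Z\ge1\}\cap A'$ requires a point $y\in[m,m+B)$ and a restart in $[1,y]$. For fixed $y$, this event depends only on driving variables at positive times and has probability at most $P_*$. Thus $\mathrm P(Z\ge1,A'\mid U)\le\delta$. By reflection, $\mathrm P(Z\ge1,A\mid V)\le\delta$. The Cauchy–Schwarz inequality gives the bound.

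(c) On $A^c\cap A'^c$, we use the second term of Equation (17). Given $A^c$, the next point is a restart, so $U$ and $V$ are independent. Also $|\mathrm E[F_1\mathbb 1_{A^c}]|=|\mathrm E[F_1\mathbb 1_A]|\le\sqrt\delta$. The term $F_1G_1$ therefore contributes at most $2\sqrt\delta$. Since $Z\ge\max(\nu,1)$ here, the other term contributes at most

$$\|\gamma_{\max(\nu,1)}\|\,\|F_2\mathbb 1_{A^c}\|\|G_2\mathbb 1_{A'^c}\|.$$

We have $\max(\nu,1)\ge m/(tn^\epsilon)$ with probability at least $1-n^{-2}$. This is trivial if $m\le tn^\epsilon$. Otherwise it follows from $\mathrm P(\nu<\kappa m/2)\le e^{-\kappa m/8}$ and $\Pi=n^{-o(1)}$. Equation (14) then gives $\|\gamma_{\max(\nu,1)}\|\le\bar r(m)+2/n$.

The main terms in (a) and (c) involve complementary parts of $F_2$ and $G_2$, and

$$\|F_2\mathbb 1_A\|\|G_2\mathbb 1_{A'}\|+\|F_2\mathbb 1_{A^c}\|\|G_2\mathbb 1_{A'^c}\|\le1.$$

Since $r_{n^4}=n^{-o(1)}$ and $\delta\le n^{-\alpha\epsilon}$, we conclude that, for large $n$,

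$$\mathrm E[FG]\le(1-\epsilon)r_m+2/n+4\sqrt\delta\le r_m.$$

Finally, let $m>n^4$. The variable $G_1\mathbb 1_{\{\nu\ge1\}}$ is independent of $U$, so Equation (17) gives

$$\mathrm E[FG]\le\sqrt{\mathrm P(\nu=0)}+\|\gamma_\nu\|.$$

For large $n$ we have $\kappa\ge n^{-3/2}$, and hence $\mathrm P(\nu<\sqrt m)\le e^{-\sqrt m}$. For $j\ge\sqrt m$ and $K=\lceil\log m\rceil$, we have $j/K>k_*$, so Lemma 5.1 gives $\gamma_j\le1/K!\le m^{-2}$. Thus $\mathrm E[FG]\le1/m\le r_m$. This proves assertion 1. ■

**Proof [Theorem 4.2]** Put

$$N_*=\max(1,z_ne^{-(1-\epsilon)H_n}),\qquad D=\lfloor N_*^{1/(2s+1)}\rfloor.$$

Divide $I$ into $D$ equal intervals $I_k$. Choose $j$, with $2^j\asymp D$, such that each $I_k$ contains the supports of $d_*+1$ wavelets of level $j$. By (A1), some linear combination $\Psi_k$ of these wavelets satisfies

$$\int w_i\Psi_k=0\quad\text{for all }i,\qquad|\Psi_k|\le c_*,\qquad\int\Psi_k^2\asymp1/D.$$

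For $\omega\in\{-1,1\}^D$, let

$$f_\omega=f_0+\Delta\sum_{k=1}^D\omega_k\Psi_k,\qquad\Delta=c_1D^{-s}.$$

For small $c_1$, we have $f_\omega\in B^s_{p,q}(M)$ and $c_*/2\le f_\omega\le C_*$. Each $w_if_\omega$ is a density.

We shall construct admissible laws with these marginals such that changing one coordinate of $\omega$ gives divergence at most $Cc_1^2$. Choose $c_1$ so that this is at most one. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has maximal expected Hamming loss at least $cD$. Since the $\Psi_k$ have disjoint supports, this yields $R_n\ge c\Delta^2$, which is the assertion.

If $\sum r_m/m<\infty$, take independent observations. The divergence is at most $Cz_n\Delta^2/D\le Cc_1^2$, because $H_n$ is bounded.

Otherwise, set $t=D/v$. For large $n$, we have $n^{1/(4s+2)}\le t\le m_n$. Take independent processes $\eta^{(1)},\ldots,\eta^{(D)}$ from Proposition 4.1, with parameters $\omega_1\mu,\ldots,\omega_D\mu$.

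Let $\chi_{i,k}$ indicate that $\eta^{(k)}_i$ is the only nonzero variable at time $i$. Its mean is $P'=P_*(1-P_*)^{D-1}$. As $P_*\le1/D$, we have $1/(2e)\le tP'\le1$. Define

$$u_i=c_2t\,w_i\sum_k\chi_{i,k}\big(f_0\mathbb 1_{I_k}+\eta_i^{(k)}\Psi_k\big),\qquad\widetilde g_i=w_if_0\,(1-c_2tP'\mathbb 1_I),$$

where $c_2=\min(1/2,1/(C_1C_*))$. Both functions are nonnegative, and $\int u_i\le1$ by (A1).

Given the processes $\eta^{(k)}$, draw the $X_i$ independently, with densities

$$u_i+\left(1-\int u_i\right)\frac{\widetilde g_i}{\int\widetilde g_i}.$$

For indices outside $\{1,\ldots,n\}$, use $w_i=w_1$. Since $\mathrm E[1-\int u_i]=\int\widetilde g_i$, the marginal density of $X_i$ is

$$w_i\left(f_0+c_2tP'\,\Theta(\mu)\sum_k\omega_k\Psi_k\right).$$

For small $c_1$, we can choose $0<\mu\le C\Delta$ so that this equals $w_if_\omega$.

Each $X_i$ is a function of $(\eta_i^{(k)})_{k\le D}$ and an independent uniform variable. By (F1), the process satisfies $\rho_m\le r_m$. It is strictly stationary when the weights are equal.

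The conditional law of the observations does not involve $\omega$. Moreover, $n/t=z_n/D$ and $2T(n)-T(t)\ge H_n$. By Proposition 4.1, changing one coordinate of $\omega$ therefore gives divergence at most

$$C\Delta^2(1+N_*/D)\le Cc_1^2.$$

This completes the proof. ■

**Proof [Corollary 4.3]** Since $T(n)\le H_n\le2T(n)$, the sequence $H_n$ is bounded if $\sum r_m/m<\infty$ and tends to infinity otherwise. The first assertion follows from Theorems 3.2 and 4.2. For the second, apply the same theorems together with

$$0\le H_n-T(n)\le\pi^{-1}r_{\lfloor m_n\rfloor}\log z_n=o(\log z_n).\qquad■$$
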